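# SPROUT: A Probe-Optimal Training Algorithm and Tight Lower Bounds for Unfolded Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The HERTA algorithm of Yang, Yang, Hu and Dereziński trains a linear Unfolded Graph Neural Network (GNN) to relative error $\epsilon$. It is regarded as essentially optimal when its cost matches that of reading the input. We determine how much of the graph has to be read. With $d$ features and regularization $\lambda\ge1$, the worst-case number of adjacency lists needed for HERTA's guarantee is $\Theta(d\lambda^2\log(1+\lambda)/\epsilon)$. The upper bound is attained by a new algorithm, SPROUT, on every weighted graph, whatever its size and whatever the conditioning of the features. The lower bound, including the logarithm, holds on graphs of degree three. We also show that samplers which fix their computation trees in advance need $\Theta(d\lambda^4/\epsilon)$ lists when $d\ge2$.

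## 1 Introduction

An Unfolded GNN outputs the minimizer of a graph-regularized energy. In the linear TWIRLS model (Yang et al., 2021) this output is $(I+\lambda\hat L)^{-1}XW$, where $\hat L$ is the normalized Laplacian, $X$ holds the node features and $W$ is learned. For $n$ nodes, $m$ edges, $d$ features and $c$ outputs, HERTA (Yang et al., 2024) minimizes the squared training loss to within a factor $1+\epsilon$ in time
$$\tilde O\big((m+nd)c\log^2(1/\epsilon)+n_\lambda\lambda^2d+d^3\big),$$
where $n_\lambda\le n$ is an effective dimension. Its authors compare this bound with the size of the input and conclude that further graph sampling has little to offer.

The comparison assumes that training must read the graph. This leaves two questions:

1) *Amount of graph*: how many adjacency lists are needed to nearly minimize the original, undistorted objective?

2) *Manner of sampling*: can the usual neighbor and random-walk samplers attain that number?

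We answer both up to constant factors.

**Theorem 1.1** (Informal version of Theorems 5.1 and 5.2). *Given the features, labels and degrees, training to relative error $\epsilon$ requires reading $\Theta(d\lambda^2\log(1+\lambda)/\epsilon)$ adjacency lists in the worst case. If the sampling plan is fixed in advance and $d\ge2$, the answer is $\Theta(d\lambda^4/\epsilon)$.*

Neither bound involves $n$, $m$, $c$ or the condition number of $X$. We also show that the first bound becomes $\min\{n,d\lambda^2/\epsilon\}$ for graphs of a given size, up to the factor $\log(1+\lambda)$. So reading a constant fraction of the graph is necessary when $\epsilon\lesssim d\lambda^2/n$. At any fixed $d$, $\lambda$ and $\epsilon$, a bounded number of lists suffices.

The model amplifies smooth signals by a factor of order $\lambda$ relative to rough ones. A hidden $\lambda^{-2}$ fraction of the graph can therefore carry half of the Hessian. The same mass can also be spread over a larger region at a smaller amplitude, and our lower bound shows that each of $\log\lambda$ amplitudes must be searched for separately. SPROUT searches for all of them by repeatedly doubling a random tree and abandoning it when its features cancel.

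**Outline.** Section 2 reviews earlier work, and Sections 3 and 4 fix the notation and the model. Section 5 states the results and describes the algorithm. Section 6 constructs the hard instances, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

**Sampling for GNN Training.** Fixed fan-out sampling (Hamilton et al., 2017) and random-walk sampling (Zeng et al., 2020) reduce the cost of one iteration. Yang et al. (2024, Appendix D.3) consider sparsifying the graph at each iteration, but their sparsifier is computed from all the edges. The closest query bound we know is due to Shin, Shomorony and Zhao (2023). They train the one-step model $AXw$ from $O(nd\epsilon^{-2}\log n)$ entries of $A$. We know of no earlier bound independent of $n$ for the unfolded objective.

**Active Regression and Local Solvers.** At $\lambda=0$ our objective is least squares, for which $\Theta(d/\epsilon)$ labels are necessary and sufficient (Chen and Price, 2019). We use their algorithm for initialization. It needs the design matrix, which here depends on the whole unknown graph. Estimating an inverse by random walks goes back to von Neumann and Ulam (Forsythe and Leibler, 1950). Andoni, Krauthgamer and Pogrow (2019) estimate one coordinate of a Laplacian system in this way. They also prove that $\tilde\Omega(\kappa^2)$ entries of the right-hand side must be read at condition number $\kappa$, by placing biased signs on expanders. Our hard instances share this ingredient.

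**Populations of Coins.** Lee and Valiant (2021) give tight adaptive bounds for estimating the fraction of biased coins in a population, by reducing to stopping rules for one coin. Mixtures over geometrically spaced biases also force a logarithm in arXiv:2612.49212, for estimating a mean absolute gap. Lemma 6.2 is an inequality of the same kind, for a small second moment.

**Monte Carlo and Sketching.** Our sampler uses Russian roulette over dyadic levels, in the spirit of Rhee and Glynn (2015), and doubling in a random direction, as in Neal (2003). Refining a preconditioner by sampling with a coarser one follows Cohen et al. (2015). The leave-one-out argument in Lemma 5.3 is related to that of Mourtada and Rosasco (2022).

## 3 Preliminaries

We write $\preceq$ for the Loewner order and $\|U\|_M^2=\mathrm{Tr}(U^\top MU)$. A matrix $f$ with $n$ rows is viewed as a function on nodes, and $f(v)$ is its $v$-th row written as a column. Total variation distance and Kullback–Leibler divergence are denoted by $\mathrm{TV}$ and $\mathrm{KL}$. The constants in $O$, $\Omega$ and $\Theta$ are absolute, and we have not optimized them. Throughout, $\lambda\ge1$ and $\Lambda=1+\lambda$.

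## 4 Problem Setting

The graph has a symmetric nonnegative adjacency matrix $A$ and positive degrees $D=\mathrm{diag}(A\mathbf 1)$. Let $P=D^{-1}A$ and $\hat L=I-D^{-1/2}AD^{-1/2}$. For $X\in\mathbb R^{n\times d}$ of full column rank and $Y\in\mathbb R^{n\times c}$, the objective of Yang et al. (2024) is
$$\ell(W)=\tfrac12\big\|(I+\lambda\hat L)^{-1}XW-Y\big\|_F^2,\qquad \ell^*=\min_W\ell(W).$$

**Definition 4.1** (Probe model). A learner knows $X,Y,D,\lambda$ and $\epsilon$. A *probe* at a node returns its adjacency list with weights. The learner *succeeds* on an instance if its output satisfies $\ell(\hat W)\le(1+\epsilon)\ell^*$ with probability at least $2/3$.

**Definition 4.2** (Oblivious learner). An *oblivious* learner chooses a rooted forest, possibly at random, before seeing any answer. Each root is mapped to a chosen node. Each other vertex carries a number in $[0,1)$. It is mapped to the neighbor found at that number when its parent's adjacency list is laid out on $[0,1)$ in proportion to the weights. All images are probed, and the cost is the size of the forest. The answers may be processed arbitrarily.

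Definition 4.2 includes random walks and fixed fan-out sampling, with any seed distribution computed from $X$, $Y$ and $D$.

Our lower bounds use only *basic instances*. In these, the graph is unweighted and each node has a self-loop and at most three other neighbors. Moreover $c=1$, the entries of $X$ and $Y$ lie in $\{0,\pm1\}$, and the columns of $X$ are orthogonal.

For the algorithm, change basis so that $X^\top X=I$, which takes no probes. Put
$$F=D^{-1/2}X,\qquad g=\big(I-\tfrac\lambda\Lambda P\big)D^{-1/2}Y.$$
One probe at $v$ determines $g(v)$. For a *scale* $s\in[1,\Lambda]$, define
$$G_s=\big(I-(1-\tfrac1s)P\big)^{-1},\qquad M_s=(G_sF)^\top D\,G_sF,\qquad \ell_s(U)=\|G_s(FU-g)\|_D^2 .$$
Then $\ell_\Lambda(U)=2\ell(\Lambda U)$, so it suffices to minimize $\ell_\Lambda$. Write $\ell_s^*=\min\ell_s$.

The matrix $P$ is self-adjoint for $\|\cdot\|_D$, with spectrum in $[-1,1]$. Comparing eigenvalues gives
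$$\tfrac12\|f\|_D\le\|G_sf\|_D\le s\|f\|_D,\qquad \tfrac12\|G_sf\|_D\le\|G_{2s}f\|_D\le2\|G_sf\|_D.\tag{4.1}$$

## 5 Algorithm and Analysis

There is an absolute constant $\epsilon_0>0$ such that the next three theorems hold for all $d\ge1$, $\lambda\ge1$ and $\epsilon\in(0,\epsilon_0]$.

**Theorem 5.1** (Main result). *SPROUT succeeds on every instance with $O(d\Lambda^2\log\Lambda/\epsilon)$ probes. Conversely, if $n$ is sufficiently large in terms of $d,\lambda,\epsilon$, every learner that succeeds on all basic instances with $n$ nodes needs $\Omega(d\Lambda^2\log\Lambda/\epsilon)$ probes.*

**Theorem 5.2** (Oblivious learners). *Some oblivious learner succeeds on every instance at cost $O(d\Lambda^4/\epsilon)$. For $d\ge2$ and sufficiently large $n$, every oblivious learner that succeeds on all basic instances with $n$ nodes has cost $\Omega(d\Lambda^4/\epsilon)$.*

**Theorem 5.3** (Graphs of every size). *For every $n\ge8d$, succeeding on all basic instances with $n$ nodes takes $\Omega(\min\{n,d\Lambda^2/\epsilon\})$ probes.*

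### 5.1 Key Techniques

Fix a scale $s\ge2$. Write $\gamma=1-1/s$, $G=G_s$ and $M=M_s$. Let $T$ be the power of two in $[s,2s)$, so that $\gamma^T\le1/e$.

**Spiders.** A *spider* is a hub with $T$ legs, each a path of $T-1$ further vertices. For $0\le i,t<T$, *position* $(i,t)$ is the vertex at distance $t$ from the hub on leg $i$. The hub thus occupies $T$ of the $T^2$ positions. Order the positions lexicographically and cut them into consecutive *blocks* of size $2^j$, for each level $j=0,\dots,2\log_2T$. Every block occupies a connected subtree.

A *double spider* consists of two spiders whose hubs are joined by a path of $TN$ edges, where
$$\Pr(N=k)=(k+1)(1-\gamma^T)^2\gamma^{Tk}\qquad(k\ge0).$$
The hubs coincide if $N=0$. We have $\mathbb EN\le2$.

**Tree-Indexed Walks.** Define a measure $\mathsf m$ on maps $Z$ from the double spider to the graph. Draw $N$, map a root to $v$ with weight $D_{vv}$, and map each child by one step of $P$ from its parent. Since $DP$ is symmetric, $\mathsf m$ does not depend on the root. For a block $I$, let
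$$\bar f_I=\frac1{|I|}\sum_{(i,t)\in I}\gamma^tf(Z_{i,t}).$$
Write $\bar f_1$ and $\bar f_2$ for these averages over the entire first and second spider.

**Lemma 5.1** (Block averages). *For all functions $f,h$ and every block $I$,*
$$\int\|\bar f_I\|^2d\mathsf m\le\frac{9\|Gf\|_D^2}{|I|},\qquad \int\|\bar f_1\|^2d\mathsf m\ge\frac{\|Gf\|_D^2}{3T^2},$$
$$\int\bar f_1\bar h_2^\top d\mathsf m=\frac{(1-\gamma^T)^2}{T^2}(Gf)^\top D\,Gh.$$

### 5.2 Growing a Spider

Given $B\succeq I$, write $|z|^2=z^\top B^{-1}z$. We want to sample spiders in proportion to $|\bar F_1|^2$, which plays the role of a leverage score. Building a whole spider before accepting or rejecting it would cost about $T^2$ probes per attempt. Algorithm 1 reduces this to $O(\log T)$ when $B$ is comparable to $M$.

> **Algorithm 1: $\mathsf{Grow}_s(B)$**
>
> 1. Draw a node $v$ with probability $\|X(v)\|^2/d$. Let $I$ consist of one uniformly random position of the first spider. Map it to $v$ and probe $v$.
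> 2. Continue with probability $|\bar F_I|^2/\|F(v)\|^2$, and otherwise stop.
> 3. While $|I|<T^2$:
>    - Let $I'$ be the other half of the next larger block containing $I$.
>    - Extend the map outward to $I'$ by random-walk steps, probing each new image.
>    - Continue with probability $2|\bar F_{I\cup I'}|^2/(|\bar F_I|^2+|\bar F_{I'}|^2)$, and otherwise stop.
>    - Set $I\gets I\cup I'$.
> 4. Return the mapped spider, which we call a *survivor*.

The first ratio is at most one because $B\succeq I$. The second is at most one by convexity.

**Lemma 5.2** (Exact sampling). *Algorithm 1 returns each mapped spider $Z$ with probability $|\bar F_1|^2\,\mathsf m(Z)/d$. Put $\beta=\mathrm{Tr}(B^{-1}M)/d$. The survival probability is at most $9\beta/T^2$, and the expected number of probes is at most $1+18\beta\log_2T$.*

### 5.3 Main Algorithm

**Constructing the Preconditioner.** For $s<2$, let $\mathsf{Precond}(s)$ return $4I$. For $s\ge2$, it first draws $B_0\gets\mathsf{Precond}(s/2)$. It then makes a Poisson number of independent calls to $\mathsf{Grow}_s(B_0)$, with mean $24dT^2$, and returns
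$$B=I+\frac18B_0+\frac18\sum_{\text{survivors}}\frac{\bar F_1\bar F_1^\top}{\bar F_1^\top B_0^{-1}\bar F_1}.$$
There are only $O(d)$ survivors on average, so $B$ need not be a spectral approximation of $M$. The following moment bounds suffice, and they save a factor $\log d$.

**Lemma 5.3** (Preconditioner). *$\mathsf{Precond}(s)$ makes $O(ds^2\log(2s))$ probes in expectation. Its output satisfies*
$$B\succeq I,\qquad \mathbb EB\preceq64M_s,\qquad \mathbb EB^{-1}\preceq4M_s^{-1},\qquad \mathbb E[B^{-1}M_sB^{-1}]\preceq16M_s^{-1}.$$

**Solving the Training Problem.** A *step* from $U$, at scale $s\ge2$ and noise level $\sigma\in(0,1]$, works as follows. Draw $B$ and $B'$ independently from $\mathsf{Precond}(s)$. Make $k=\lceil5184\,dT^2/\sigma\rceil$ calls to $\mathsf{Grow}_s(B)$, and extend each survivor to a double spider by random-walk steps, probing each image. With $r=FU-g$, set
$$\hat\nabla=\frac{dT^2}{k(1-\gamma^T)^2}\sum_{\text{survivors}}\frac{\bar F_1\bar r_2^\top}{\bar F_1^\top B^{-1}\bar F_1},\qquad U\gets U-2^{-11}(B')^{-1}\hat\nabla.\tag{5.1}$$
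A *stage* consists of $2^{20}$ steps, each with fresh randomness.

**Lemma 5.4** (Convergence). *A stage makes $O(ds^2\log s/\sigma)$ probes in expectation. It maps $U$ to a point $U'$ with*
$$\mathbb E\,\ell_s(U')-\ell_s^*\le\tfrac1{1000}\big(\ell_s(U)-\ell_s^*\big)+\sigma\ell_s^*.$$

> **Algorithm 2: SPROUT**
>
> 1. Initialize $U$ by active regression of $D^{1/2}g$ on $X$ (Lemma A.1).
> 2. For each scale $s=\Lambda/2^j\ge2$ with integer $j\ge0$, in increasing order of $s$, run a stage with $\sigma=1$.
> 3. For $j=1,\dots,\lceil\log_2(20/\epsilon)\rceil$, run a stage with $s=\Lambda$ and $\sigma=2^{-j}$.
> 4. Output $\Lambda U$, expressed in the original basis.

**Remark on Running Time.** Our theorems count accesses to the graph, and we have not optimized the arithmetic. Yang et al. (2024, Appendix D.2) explain their factor $\lambda^2$ by the loss incurred in squaring a spectral approximation, which is an obstacle to one proof technique. Theorem 5.1 applies to all algorithms. It does not say that their particular term $n_\lambda\lambda^2d$ is necessary.

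## 6 Lower Bounds

### 6.1 Hiding Features in the Graph

The learner knows every feature and label, so the instance must hide how they are arranged. We use graph lifts, as in Bilu and Linial (2006).

Fix a regular graph $H$ on $b$ vertices, with self-loops. The public *base graph* has $d'$ *groups*, each made of $K$ disjoint copies of $H$. Each group has its own feature columns, which vanish outside the group. Fix a finite set $\mathcal C$ of *colors*, each specifying feature values and a label. The nodes of the instance are the pairs (base vertex, color).

For every base vertex $a$, choose a hidden bijection $\pi_a:\{1,\dots,|\mathcal C|\}\to\mathcal C$. For every base edge $aa'$ and every $j$, join $(a,\pi_a(j))$ to $(a',\pi_{a'}(j))$. The result consists of $|\mathcal C|$ disjoint *sheets*, each a copy of the base graph. Order all adjacency lists by base vertex.

The matrices $X,Y,D$ do not depend on the bijections. A probe above $a$ is determined by the bijections at $a$ and its neighbors. To reach exactly $n$ nodes, we add isolated looped nodes with zero features and labels.

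The loss is proportional to $\sum_i\hat L_i(w_i)$, where $w_i$ holds the weights of group $i$ and $\hat L_i$ is its mean squared residual. We draw the groups independently, using one of two distributions for group $i$ according to a sign $\tau_i$. Let $\tau^i$ be $\tau$ with its $i$-th sign flipped. Let $\mathbb P_\tau$ be the law of the learner's *view*, consisting of its random seed and any revealed information that determines the probe answers.

**Lemma 6.1** (Reduction to testing). *Let $\epsilon\le1/5$ and $\bar L>0$. Let $L_\pm$ be nonnegative quadratics with minima $L_\pm^*\le\bar L$. Suppose that:*

*(i) $L_+(w)+L_-(w)\ge L_+^*+L_-^*+100\epsilon\bar L$ for all $w$;*

*(ii) for every $\tau$, with probability at least $0.99$, we have $(1-\epsilon)L_{\tau_i}\le\hat L_i\le(1+\epsilon)L_{\tau_i}$ everywhere, for all $i$.*

*Then, for any successful learner, the average over $i$ and $\tau$ of $\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau^i})$ is at least $0.15$. The average of $\mathrm{KL}(\mathbb P_\tau\|\mathbb P_{\tau^i})$ is at least $0.045$.*

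*Condition (ii) holds for large $K$ if the copies in each group are i.i.d. and $L_\pm$ are their expected losses, provided these are strictly convex and positive.*

### 6.2 The Hard Instances

Let $H$ be a bipartite cubic Ramanujan graph with $b\ge\Lambda^2$, with self-loops added.

**Adaptive Learners.** Take $d'=d$ and $\mathcal C=\{\pm1\}$. The feature and the label of a node both equal its color. The two sheets over a copy of $H$ are colored by $\xi$ and $-\xi$, where $\xi$ consists of independent signs with a common mean $\theta$. Put
$$J=\lceil\log_4\Lambda\rceil,\qquad \omega=\frac1{16J\Lambda^2},\qquad p_j=4^j\omega,\qquad \bar p=\sum_{j=1}^Jp_j\le\frac1{3J\Lambda}\le\frac16.$$
Independently for each copy, set $\theta=2^{-j}$ with probability $tp_j$ for $j=1,\dots,J$, and $\theta=0$ otherwise. Here $t=1$ if $\tau_i=-1$, and $t=1+\delta\le2$ if $\tau_i=+1$. Each probe reveals the at most four signs that determine its answer.

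**Lemma 6.2** (Information per sign). *If $N_i$ is the number of signs revealed in group $i$, then every learner satisfies*
$$\mathrm{KL}(\mathbb P_\tau\|\mathbb P_{\tau^i})\le120\,\delta^2\omega\,\mathbb E_\tau N_i.$$

The factor $1/J$ in $\omega$ produces the logarithm in Theorem 5.1.

**Oblivious Learners.** Take $d'=\lfloor d/2\rfloor$ and $\mathcal C=\{\pm1\}^2$. Color $(\phi,\psi)$ has features $(\phi,\psi)$ and label $\phi$. If $d$ is odd, the last feature is the indicator of an isolated node with label zero. Let $\zeta\in\{\pm1\}^b$ encode the bipartition of $H$. Each copy independently has one of two types.

- With probability $1-p$ it is *ordinary*. Its four sheets are colored $\pm(\zeta,\zeta)$ and $\pm(\zeta,-\zeta)$.
- With probability $p$ it is *special*. Its sheets are colored $\pm(\xi,\mathbf 1)$ and $\pm(\zeta\xi,-\zeta)$. Here $\xi$ has independent signs of mean $\tau_i\theta$, and the product is entrywise.

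We will take $p=\Theta(\Lambda^{-2})$ and $\theta=\Theta(\sqrt\epsilon/\Lambda)$. Training then requires about $\theta^{-2}$ probes in the special copies of a typical group. An oblivious learner spends only a fraction $p$ of its probes there.

## 7 Conclusions

HERTA's guarantee can be obtained from $\Theta(d\lambda^2\log(1+\lambda)/\epsilon)$ adjacency lists, and from no fewer in the worst case. Attaining this rate requires a sampler that reacts to what it finds. Without such feedback the dependence on $\lambda$ is exactly quartic.

### 7.1 Future Directions

**Limited Adaptivity.** Theorems 5.1 and 5.2 settle the two extremes. The cost with a fixed number of adaptive rounds remains to be determined.

**Other Objectives.** Like the theory of Yang et al. (2024), our upper bounds concern squared loss with all nodes labeled. They do not cover cross entropy or partial labels.

## References

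- A. Andoni, R. Krauthgamer, Y. Pogrow. On solving linear systems in sublinear time. ITCS, 2019.
- Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.
- X. Chen, E. Price. Active regression via linear-sample sparsification. COLT, 2019. arXiv:1711.10051.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
- G. Forsythe, R. Leibler. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 1950.
- W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.
- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- J. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. SODA, 2021.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. Math.*, 2015.
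- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.
- R. Neal. Slice sampling. *Ann. Statist.*, 2003.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- S. Shin, I. Shomorony, H. Zhao. Efficient learning of linear graph neural networks via node subsampling. NeurIPS, 2023.
- Y. Yang et al. Graph neural networks inspired by classical iterative algorithms. ICML, 2021.
- Y. Yang, J. Yang, W. Hu, M. Dereziński. HERTA: a high-efficiency and rigorous training algorithm for unfolded graph neural networks. arXiv:2403.18142, 2024.
- H. Zeng, H. Zhou, A. Srivastava, R. Kannan, V. Prasanna. GraphSAINT: graph sampling based inductive learning method. ICLR, 2020.
- *The value of feedback in measuring model regressions.* arXiv:2612.49212.

## A Introduction to the Mathematical Tools

**Lemma A.1** (Chen and Price, 2019, Theorem 1.1). *There is a randomized procedure that, from $X\in\mathbb R^{n\times d}$ alone, selects and weights $O(d)$ rows such that, for every $y$, the weighted least squares solution $\hat u$ on those rows satisfies $\mathbb E\|X\hat u-y\|^2\le2\min_u\|Xu-y\|^2$.*

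The same rows can be used for every column of a matrix of labels.

**Lemma A.2** (Mecke equation; Last and Penrose, 2017). *For a Poisson process $\mathcal P$ with finite intensity $\nu$ and a bounded measurable $\Phi$,*
$$\mathbb E\sum_{z\in\mathcal P}\Phi(z,\mathcal P)=\int\mathbb E\,\Phi(z,\mathcal P+\delta_z)\,\nu(dz).$$

**Lemma A.3** (Marcus, Spielman and Srivastava, 2015). *There are arbitrarily large simple bipartite cubic graphs whose second adjacency eigenvalue is at most $2\sqrt2$.*

We also use Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$, the bound $\mathrm{KL}\le\chi^2$, and Doob's $L^2$ maximal inequality.

## B Proof of Theoretical Results

### B.1 Proof of Lemma 5.1

For scalar functions and tree vertices $a,a'$ at distance $k$, we have $\int f(Z_a)h(Z_{a'})\,d\mathsf m=f^\top DP^kh$. All the forms in the lemma are therefore diagonal in a $D$-orthonormal eigenbasis of $P$. It suffices to take $f=h$ to be a unit eigenvector, with eigenvalue $\mu$. Put
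$$x=\frac1{1-\gamma\mu}\ge\frac12,\qquad x_T=\sum_{t<T}(\gamma\mu)^t=\big(1-(\gamma\mu)^T\big)x.$$
Since $T$ is even, $(1-1/e)x\le x_T\le x$.

Suppose that $I$ lies in one leg. Every partial sum of $\sum_t(\gamma\mu)^t$ is at most $2x$, so
$$|I|^2\int\bar f_I^2\,d\mathsf m=\sum_{t,t'\in I}\gamma^{t+t'}\mu^{|t-t'|}\le2\sum_{t\in I}\gamma^{2t}\sum_{t'\in I,\ t'\ge t}(\gamma\mu)^{t'-t}\le4|I|x\le8|I|x^2.$$
Otherwise $I$ consists of $k\le T$ whole legs. Each ordered pair of distinct legs contributes $x_T^2$. The total is at most $8kTx^2+k^2x^2\le9|I|x^2$, which proves the first claim.

Given the image $v$ of the hub, $\bar f_1$ has mean $x_Tf(v)/T$. Jensen's inequality and $(1-1/e)^2>1/3$ give the second claim. Finally,
$$\int\bar f_1\bar f_2\,d\mathsf m=\frac{x_T^2}{T^2}\,\mathbb E\mu^{TN}=\frac{x_T^2}{T^2}\cdot\frac{(1-\gamma^T)^2}{(1-(\gamma\mu)^T)^2}=\frac{(1-\gamma^T)^2}{T^2}x^2.\qquad\square$$

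### B.2 Proof of Lemma 5.2

Let $\mathsf m(Z_I)$ denote the marginal on a block $I$. We claim that the probability of passing the test at $I$ with partial map $Z_I$ is
$$\frac{|I|}{T^2}\cdot\frac{|\bar F_I|^2}{d}\,\mathsf m(Z_I).\tag{B.1}$$
For a single position this follows from $\|X(v)\|^2=D_{vv}\|F(v)\|^2$.

A larger block $I$ can be reached from either of its halves $I'$ and $I''$. Both halves are connected and $\mathsf m$ is independent of the root, so either extension follows the conditional law of $\mathsf m$. By induction, the probability of reaching $Z_I$ before its test is
$$\frac{|I|}{2T^2}\cdot\frac{|\bar F_{I'}|^2+|\bar F_{I''}|^2}{d}\,\mathsf m(Z_I).$$
Multiplying by the acceptance probability gives (B.1). The case $|I|=T^2$ is the stated law.

Apply Lemma 5.1 to $f=FB^{-1/2}$, for which $\|Gf\|_D^2=\beta d$. Summing (B.1) over maps and blocks shows that level $j$ is passed with probability at most $9\beta2^{-j}$. The next extension costs at most $2^j$ probes, and there are $2\log_2T$ extensions. $\square$

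### B.3 Proof of Lemma 5.3

For $s<2$, (4.1) gives $M_s\preceq4I\preceq16M_s$, which implies all the claims.

Let $s\ge2$, assume the lemma for $s/2$, and condition on $B_0$. The vectors $z=\bar F_1/(8\bar F_1^\top B_0^{-1}\bar F_1)^{1/2}$ of the survivors form a Poisson process. By Lemmas 5.2 and 5.1, its intensity $\nu$ satisfies
$$\tilde M:=\int zz^\top\nu(dz)=3T^2\int\bar F_1\bar F_1^\top d\mathsf m,\qquad M\preceq\tilde M\preceq27M.$$
We have $B=I+B_0/8+\sum_zzz^\top$. In particular $B\succeq I$, and $z^\top B^{-1}z\le8z^\top B_0^{-1}z=1$ on the support of $\nu$.

Let $S=\mathbb EB^{-1}$. Lemma A.2 and the Sherman–Morrison formula give
$$S=\mathbb E[B^{-1}BB^{-1}]\succeq\mathbb E\sum_zB^{-1}zz^\top B^{-1}=\int\mathbb E\frac{B^{-1}zz^\top B^{-1}}{(1+z^\top B^{-1}z)^2}\,\nu(dz)\succeq\frac14\mathbb E[B^{-1}MB^{-1}].$$
Also $\mathbb E[B^{-1}MB^{-1}]\succeq SMS$, since the difference is $\mathbb E[(B^{-1}-S)M(B^{-1}-S)]$. Hence $S\succeq SMS/4$, that is, $S\preceq4M^{-1}$. It follows that $\mathbb E[B^{-1}MB^{-1}]\preceq16M^{-1}$. Both bounds hold for every $B_0$.

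By (4.1), $I\preceq4M$ and $M/4\preceq M_{s/2}\preceq4M$. Averaging over $B_0$ gives
$$\mathbb EB\preceq(4+32+27)M\preceq64M,\qquad \mathbb E\,\mathrm{Tr}(B_0^{-1}M)\le16d.$$
By Lemma 5.2, the calls at scale $s$ cost $O(ds^2\log s)$ probes in expectation. The costs at smaller scales decrease geometrically. $\square$

### B.4 Proof of Lemma 5.4

Let $U^*$ minimize $\ell_s$, and put $\Delta=U-U^*$ and $E=\|\Delta\|_M^2=\ell_s(U)-\ell_s^*$. Given $B$, the matrix $\hat\nabla$ is the average of $k$ i.i.d. matrices $\Gamma$, where $\Gamma=0$ for a call with no survivor. Lemmas 5.2 and 5.1 give
$$\mathbb E[\Gamma\mid B]=\frac{T^2}{(1-\gamma^T)^2}\int\bar F_1\bar r_2^\top d\mathsf m=(GF)^\top D\,Gr=M\Delta.$$

For fixed $z\ne0$, Cauchy–Schwarz gives $(z^\top M^{-1}z)^2\le(z^\top B^{-1}z)(z^\top M^{-1}BM^{-1}z)$. Therefore
$$\mathbb E\,\frac{z^\top M^{-1}z}{z^\top B^{-1}z}\le\frac{z^\top M^{-1}(\mathbb EB)M^{-1}z}{z^\top M^{-1}z}\le64.$$
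The measure $\mathsf m$ does not depend on $B$, so we may apply this with $z=\bar F_1$ under the integral. We obtain
$$\mathbb E\|\Gamma\|_{M^{-1}}^2\le(3dT^2)^2\cdot\frac{64}{d}\int\|\bar r_2\|^2d\mathsf m\le5184\,dT^2\,\ell_s(U).$$
Thus $\mathbb E\|\hat\nabla\|_{M^{-1}}^2\le E+\sigma(E+\ell_s^*)\le2E+\sigma\ell_s^*$.

The matrix $B'$ is independent of $\hat\nabla$. Operator convexity of the inverse gives $\mathbb E(B')^{-1}\succeq M^{-1}/64$. With $\eta=2^{-11}$, expanding the square and using Lemma 5.3 yields
$$\mathbb E\|\Delta-\eta(B')^{-1}\hat\nabla\|_M^2\le E-\frac\eta{32}E+16\eta^2(2E+\sigma\ell_s^*)=(1-2^{-17})E+2^{-18}\sigma\ell_s^*.$$
After $2^{20}$ steps the expected excess is at most $e^{-8}E+\sigma\ell_s^*/2$, which gives the stated inequality.

For the cost, Lemma 5.3 gives $\mathbb E\beta\le4$. Each call therefore costs $O(\log s)$ probes in expectation and survives with probability $O(T^{-2})$. Completing a survivor costs at most $T^2+T\,\mathbb EN=O(T^2)$ probes in expectation. Adding the cost of the two preconditioners proves the lemma. $\square$

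### B.5 Proof of the Upper Bounds in Theorems 5.1 and 5.2

Since $G_1=I$, Lemma A.1 gives $\mathbb E\ell_1(U)\le2\ell_1^*$ with $O(d)$ probes.

The first scale in line 2 of Algorithm 2 lies in $[2,4)$, and each later scale doubles the previous one. By (4.1), each change of scale multiplies the approximation ratio by at most $64$. If the expected ratio was at most $3$ before the change, Lemma 5.4 bounds the expected excess after the stage by $(192/1000+1)\ell_s^*\le2\ell_s^*$. By induction, line 2 ends with expected excess at most $2\ell_\Lambda^*$.

A second induction shows that the expected excess after stage $j$ of line 3 is at most $2^{1-j}\ell_\Lambda^*$. At the end it is at most $\epsilon\ell_\Lambda^*/10$. By Markov's inequality the output has the required loss with probability at least $0.9$. If $\ell^*=0$, it is exact almost surely.

The expected number of probes is
$$\sum_sO(ds^2\log s)+\sum_jO(2^jd\Lambda^2\log\Lambda)=O(d\Lambda^2\log\Lambda/\epsilon).$$
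Stopping at ten times this bound leaves success probability at least $0.8$.

For Theorem 5.2, observe that the following can be drawn before any probe: the initialization rows, the number of calls to $\mathsf{Grow}$, and the seed node, seed position and value of $N$ for each call. For each call, put the whole double spider into the forest. Root it at the seed position and give its other vertices independent uniform numbers. SPROUT can be simulated exactly from the answers. There are $O(d\Lambda^2/\epsilon)$ calls in expectation, each of expected size $O(\Lambda^2)$. We truncate as before. $\square$

### B.6 Proof of Lemma 6.1

We follow Assouad's method. Draw $\tau$ uniformly. With probability at least $2/3-0.01$, the output meets its guarantee and the event in (ii) holds. In that case
$$\sum_iL_{\tau_i}(\hat w_i)\le\frac{(1+\epsilon)^2}{1-\epsilon}\sum_iL_{\tau_i}^*\le\sum_iL_{\tau_i}^*+4\epsilon\bar Ld'.$$
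Estimate $\tau_i$ by the sign for which $L_\pm(\hat w_i)-L_\pm^*$ is smaller. By (i), each wrong estimate contributes excess at least $50\epsilon\bar L$. So on this event at most $0.08d'$ estimates are wrong.

The expected fraction of errors is thus at most $0.08+0.01+1/3<0.425$. For any estimator it is at least $(1-\overline{\mathrm{TV}})/2$, where $\overline{\mathrm{TV}}$ is the average in the lemma. Hence $\overline{\mathrm{TV}}\ge0.15$. Pinsker's and Jensen's inequalities give the KL bound.

For the last claim, a positive strictly convex quadratic is a positive definite form in $(w,1)$. By the law of large numbers, the finitely many coefficients of $\hat L_i$ converge in probability to those of $L_{\tau_i}$. This gives (ii). $\square$

### B.7 Proof of Lemma 6.2

The signs of a copy are i.i.d. given $\theta$, so we may generate them in the order in which they are revealed. Relative to fair signs, the first $k$ of them have likelihood $1+t(V_k-\bar p)$, where
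$$V_k=\sum_{j=1}^Jp_j\mathcal L_{j,k},\qquad \mathcal L_{j,k}=\prod_{l\le k}(1+2^{-j}\xi_l).$$
Let $t,t'$ be the parameters of group $i$ under $\tau,\tau^i$. The log-likelihood ratio of the view is a sum over the copies in that group.

Fix one copy. Condition on the learner's seed and on the entire sign sequences of all other copies. The number $\nu$ of signs revealed in the fixed copy is then a bounded stopping time. The conditional expectation of its summand is the KL divergence between two laws of the stopped sequence. Write $V=V_\nu$, and let $\mathbb E_0$ denote expectation under fair signs. Since $\mathrm{KL}\le\chi^2$, this divergence is at most
$$\delta^2\,\mathbb E_0\frac{(V-\bar p)^2}{1+t'(V-\bar p)}\le\delta^2\,\mathbb E_0\frac{(V-\bar p)^2}{2/3+V}.\tag{B.2}$$

Let $S_k=\xi_1+\dots+\xi_k$ and $S^*=\max_{0\le k\le\nu}S_k$. We have $\mathcal L_{j,k}\le\exp(2^{-j}S_k)$. So $\mathcal L_{j,k}\le e$ up to and including the first time that $S_k=2^j$.

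Split $V=V'+V''$, where $V''$ contains the terms with $S^*\ge2^j$. Then $V'\le e\bar p$. Optional stopping of each martingale $\mathcal L_{j,k}$ at its hitting time, followed by Doob's inequality and $\mathbb E_0S_\nu^2=\mathbb E_0\nu$, gives
$$\mathbb E_0V''\le e\omega\sum_j4^j\Pr\nolimits_0(S^*\ge2^j)\le\frac{4e}3\,\omega\,\mathbb E_0(S^*)^2\le15\,\omega\,\mathbb E_0\nu.$$

The integrand in (B.2) vanishes if $\nu=0$. Otherwise it is at most
$$\frac{2(V')^2+\bar p^2+2(V'')^2}{2/3+V}\le24\bar p^2+2V''.$$
Since $\bar p^2\le2\omega$, (B.2) is at most $78\delta^2\omega\,\mathbb E_0\nu$.

Under parameter $t$ the signs are fair with probability at least $2/3$, so $\mathbb E_0\nu\le\frac32\mathbb E_t\nu$. Removing the conditioning and summing over copies proves the lemma. $\square$

### B.8 Proof of the Lower Bound in Theorem 5.1

Let $P_H$ be the walk matrix of $H$, and put $R=(I+\lambda(I-P_H))^{-1}$. By Lemma A.3, the second eigenvalue of $P_H$ is at most $(1+2\sqrt2)/4<24/25$. Thus $\Lambda R$ has eigenvalue $\Lambda$ on $\mathbf 1$, and each other eigenvalue $x$ satisfies $1/2\le x\le25$ and $x/\Lambda\le25/26$.

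Set $a_k=\mathrm{Tr}((\Lambda R)^k)/b$. Since $b\ge\Lambda^2$,
$$\tfrac14\le a_2\le626,\qquad a_1-\frac{a_2}\Lambda=\frac1b\sum_xx\Big(1-\frac x\Lambda\Big)\ge\frac1{104}.\tag{B.3}$$

With weight $w=\Lambda u$, a copy has mean squared residual $\|(u\Lambda R-I)\xi\|^2/b$. We have $\mathbb E\xi\xi^\top=q\mathbf 1\mathbf 1^\top+(1-q)I$, where $q=\mathbb E\theta^2=t/(16\Lambda^2)$. The expected loss is therefore
$$L_q(u)=q(\Lambda u-1)^2+(1-q)(a_2u^2-2a_1u+1).\tag{B.4}$$
It is positive because $R$ is not a multiple of $I$. Its minimum is at most $L_q(0)=1$.

Its leading coefficient is $\alpha_q=q\Lambda^2+(1-q)a_2\ge1/4$, and its minimizer is $u_q=(q\Lambda+(1-q)a_1)/\alpha_q$. Direct calculation gives
$$u_q-u_{q'}=\frac{(q'-q)\Lambda^2(a_1-a_2/\Lambda)}{\alpha_q\alpha_{q'}},\qquad L_q(u)+L_{q'}(u)\ge L_q^*+L_{q'}^*+\frac{(u_q-u_{q'})^2}8.\tag{B.5}$$

For our two distributions, $(q'-q)\Lambda^2=\delta/16$ and $\alpha_q,\alpha_{q'}\le627$. By (B.3), $u_q-u_{q'}=\Omega(\delta)$. Take $\delta=C\sqrt\epsilon$ with $C$ a large absolute constant, and take $\epsilon_0$ small enough that $\delta\le1$. Lemma 6.1 then applies with $\bar L=1$ and $K$ large.

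A learner with $Q$ probes has $\sum_iN_i\le4Q$. Lemmas 6.1 and 6.2 give $0.045\,d\le480\,\delta^2\omega Q$. Hence $Q=\Omega(d\Lambda^2J/\epsilon)$. $\square$

### B.9 Proof of the Lower Bound in Theorem 5.2

Since $P_H\zeta=-\zeta/2$, we have $R\zeta=\rho\zeta$ with $\rho=(1+3\lambda/2)^{-1}\le2/5$. Let $C_0=1500$ and $p=\rho^2/(32C_0)$, and assume $\theta\le\rho$.

The two weights of a group are $(w_1,w_2)$. An ordinary copy has mean squared residual $(\rho w_1-1)^2+\rho^2w_2^2$. For a special copy with signs of mean $\pm\theta$, separating mean and variance gives the expected value
$$(1-\theta^2)\Phi(w_1)+\tfrac12\big(\pm\theta(w_1-1)+w_2\big)^2+\tfrac12\big(\pm\theta(\rho w_1-1)-\rho w_2\big)^2,$$
where $\Phi(w_1)=\|w_1R-I\|_F^2/b>0$. The expected losses are thus positive and strictly convex. They have the form
$$L_\pm(w)=\Psi(w_1)+aw_2^2\pm p\theta\chi(w_1)w_2,$$
where
$$a=(1-p)\rho^2+\tfrac p2(1+\rho^2)\le2\rho^2,\qquad \chi(w_1)=(1-\rho)\big((1+\rho)w_1-1\big),$$
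$$\Psi(w_1)=(1-p)(\rho w_1-1)^2+p(1-\theta^2)\Phi(w_1)+\tfrac{p\theta^2}2\big((w_1-1)^2+(\rho w_1-1)^2\big).$$

Since $\rho\Lambda\ge2/3$, we have $\Phi(1/\rho)\le\frac94a_2+1$. By (B.3), $\Psi(1/\rho)\le C_0p$. Let $w^0$ minimize $\Psi$. Then $(1-p)(\rho w^0-1)^2\le\rho^2/32$, which implies $\rho w^0\ge0.9$ and $\chi(w^0)\ge1/(2\rho)$. Optimizing $w_2$ at $w_1=w^0$ gives
$$L_\pm^*\le\Psi(w^0)-\frac{p^2\theta^2}{32\rho^4}.$$
On the other hand, $L_+(w)+L_-(w)\ge2\Psi(w^0)$ for all $w$. With $\bar L=C_0p$, we obtain
$$L_+(w)+L_-(w)-L_+^*-L_-^*\ge\frac{\theta^2}{512\,C_0^2\rho^2}\,\bar L.$$
Lemma 6.1 therefore applies with $\theta=C\rho\sqrt\epsilon$, for a large absolute constant $C$ and small enough $\epsilon_0$.

Now fix the learner's seed, and hence its forest of size at most $Q$. Adjacency lists are ordered by base vertex, so the base vertex of every probe is determined by the forest alone. All answers are determined by the colorings at a fixed set of at most $4Q$ base vertices. Suppose that $n_i$ of these lie in group $i$.

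Reveal these colorings and the types of all copies. The types are independent of $\tau$, and only signs in special copies depend on it. The divergence caused by flipping $\tau_i$ is thus
$$p\,n_i\,\theta\ln\frac{1+\theta}{1-\theta}\le3p\theta^2n_i.$$
Averaging over the seed and applying Lemma 6.1 gives $0.045\,d'\le12p\theta^2Q$. Hence $Q=\Omega(d\Lambda^4/\epsilon)$. $\square$

### B.10 Proof of Theorem 5.3

Use the two-color construction with $d'=d$, and let $H$ be a single edge with self-loops. For a small absolute constant $c_0$, put
$$K=\min\Big\{\Big\lfloor\frac n{4d}\Big\rfloor,\Big\lfloor\frac{c_0\Lambda^2}\epsilon\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac K{\Lambda^2}\Big\rfloor,\qquad h=\big\lfloor\sqrt{k+1}\big\rfloor.$$
For small $\epsilon_0$ we have $K\ge2$, and then $k+h\le K/2$. In group $i$, mark a uniformly random set of $k$ or $k+h$ copies, according to $\tau_i$. Marked copies have $\xi=(1,1)$, and the others have $\xi=(1,-1)$.

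The group loss is exactly (B.4), with $a_1=a_2=1$ and with $q=k/K$ or $q'=(k+h)/K$. Let $x=h\Lambda^2/K$. Since $h^2\ge(k+1)/4$, we have $x^2\ge\Lambda^2/(4K)\ge\epsilon/(4c_0)$. Also $\alpha_q\le2$ and $\alpha_{q'}\le2+x$. By (B.5),
$$u_q-u_{q'}\ge\frac x{4(2+x)}\ge\frac{\min\{x,1\}}{12}.$$
Lemma 6.1 applies with $\bar L=1$, once $c_0$ and then $\epsilon_0$ are small enough.

The marks of the distinct copies probed in a group are draws without replacement. Consider the draw after $t\le K/1000$ earlier ones. Let $y$ be the number of marked copies remaining under the hypothesis of $k$ marks. The conditional divergence of this draw from the other hypothesis is at most
$$\frac{h^2}{(y+h)(K-t-y-h)}\le\frac{4h^2}{K(y+1)}.$$
The identity $\binom ky/(y+1)=\binom{k+1}{y+1}/(k+1)$ and Vandermonde's identity give
$$\mathbb E\frac1{y+1}\le\frac{K+1}{(k+1)(K-t+1)}\le\frac3{2(k+1)}.$$
Each draw therefore contributes at most $6/K$. By Pinsker's inequality, the two laws of the first $\lfloor K/1000\rfloor$ draws have total variation distance below $0.06$.

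Couple these draws optimally, and use the same seed and the same other groups in both experiments. If $Q_i$ counts the probes in group $i$, then
$$\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau^i})\le0.06+\mathbb P_\tau(Q_i>K/1000).$$
Averaging and using Lemma 6.1 gives $0.09\le1000\,Q/(dK)$. Hence $Q=\Omega(dK)=\Omega(\min\{n,d\Lambda^2/\epsilon\})$. $\square$
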